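\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{Feature Shift Can Hide Stable Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model changes both the outcomes it predicts and the examples it gets to see. According to the stable signal principle of \citet{hardt2026retraining}, regularized retraining nevertheless finds the model-independent part of the outcome, with guarantees that do not depend on feature shift at all. These guarantees use a model class that can represent every response.
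We determine how far they extend to an arbitrary linear class. Suppose the feedback strength varies across features within an interval $[a,b]$, and deployment changes the relative exposure of features by a factor of at most $\kappa$. We give the exact worst-case rate of retraining. The penalty it requires grows like $(b-a)\sqrt\kappa/4$, and the worst case is a line fitted to four items whose ranking reverses in every round.
We then ask whether any other use of the retrained models does better, and find a sharp transition. If a condition number of the feedback is below $\bigl((\sqrt\kappa+1)/(\sqrt\kappa-1)\bigr)^4$, damped retraining finds the stable point at a dimension-free geometric rate. If it is above, every algorithm that sees only retrained models needs a number of deployments exponential in the dimension to find anything correlated with the stable signal. This holds even when the stable point lies in the class, the feedback is known, and gradient descent converges geometrically.
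\end{abstract}

\section{Introduction}

A recommender that scores a video highly does two things. It makes people watch the video for longer, and it makes the video appear more often in the next training set. The first effect changes outcomes and the second changes features. Retraining has to contend with both.

\citet{hardt2026retraining} shows that the second effect can be ignored in a broad range of settings. Suppose that deploying a predictor $h$ gives the item $x$ the expected outcome $s(x)+\beta(x)h(x)$. The function $s$ is the \emph{stable signal} and $\beta$ is the strength of the feedback. Least-squares retraining with penalty $\delta$ then converges whenever $1+\delta>\|\beta\|_\infty$, however deployment reweights the items. Moreover, two retraining steps suffice to decode the stable signal and the stable point.

Reweighting drops out because the model can fit every item exactly. Hardt's model class either contains all functions, or contains the stable signal and is mapped into itself by the feedback. A class with few parameters rarely has this closure property. If some videos benefit more from promotion than others, then $\beta h$ is typically not a linear function of the features even when $h$ is. The fit must compromise between items, and exposure decides the compromise.

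We work out what remains of the guarantees without closure. The answer depends on one more parameter, the largest factor $\kappa$ by which deployment favors one item over another.

\begin{itemize}
\item We begin with a line fitted to four items. The two top-ranked items receive 90\% of the traffic, the feedback strength is at most $0.9$, and the stable signal is itself a line. Retraining reaches the stable signal in its first round. It then diverges, reversing its ranking in every later round.

\item For feedback in $[a,b]$, we compute the number $\rho(a,b,\kappa)$ that replaces $\|\beta\|_\infty$. The condition $1+\delta>\rho$ keeps retraining stable over every linear class of any dimension, and four items show that it cannot be weakened. Since $\rho$ is unbounded in $\kappa$, no penalty chosen from the feedback strength alone is safe.

\item Our main result concerns all procedures that work from retrained models, including normalization and two-step decoding. On one side of an explicit threshold, a damped update converges at a rate independent of the dimension $d$. On the other side, every such procedure needs $e^{\Omega(d)}$ deployments. The hard instances use feature shift to make the retrained model independent of the stable signal.

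\item Gradient steps converge geometrically on both sides of this threshold, provided $1+\delta>b$. Fitting the data exactly can therefore destroy information that one gradient retains.
\end{itemize}

\subsection{Related work}

\citet{perdomo2020performative} introduced performative prediction and proved that retraining contracts when the distribution map is sufficiently insensitive. \citet{mofakhami2023performative} give a version in prediction space, under a norm-equivalence assumption similar to our bound on exposure. \citet{khorsandi2025tight} sharpen that rate and prove matching lower bounds in both frameworks. These results assume that the distribution is Lipschitz in the model. We follow \citet{hardt2026retraining} in letting the feature distribution depend on the model arbitrarily. The response model, the penalty, and the decoding question also come from that paper.

The closest lower bound is due to \citet{anagnostides2026computational}. They show that finding a stable point can take exponentially many retraining queries just beyond the contractive regime, by embedding the fixed-point problems of \citet{hirsch1989exponential}. In their instances a gradient and a retrained model carry the same information. In ours the conditional mean is affine with a known coefficient, gradient descent succeeds, and all the difficulty comes from bounded reweighting of the features. \citet{farina2026stabilizing} determine, up to logarithmic factors, the deployment complexity of finding stable mixtures to high accuracy when the learner sees the data.

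That repeated projection can destabilize a contraction is a classical lesson of reinforcement learning \citep{baird1995residual,tsitsiklis1996feature}. So is the gap between containing the solution and being closed under the update \citep{wang2021limits,perdomo2022complete}. \citet{lee2026switching} analyze linear Q-learning as a switched linear system. The classical counterexamples already diverge under one fixed sampling distribution, because transitions couple different states. Our feedback acts pointwise. For $\|\beta\|_\infty<1+\delta$ every fixed distribution is stable, and only a changing distribution causes divergence.

We borrow two proof ideas. Certifying a rate by adding a multiple of a constraint to a quadratic Lyapunov function is standard in robust control; see \citet{lessard2016analysis}. Answering queries so as to conceal the solution goes back to \citet{nemirovski1983problem}.

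\section{Preliminaries}

Fix a reference distribution $D_0$ on a domain $\cX$ and let $\cH=L^2(D_0)$. Norms, inner products, and expectations without a subscript refer to $D_0$. The model class is a closed linear subspace $\cF\subseteq\cH$.

\paragraph{Distribution map.}
Deploying $h\in\cF$ produces a distribution $D(h)$ of pairs $(X,Y)$, where $Y$ has a finite second moment and
\[
\E_{D(h)}[Y\mid X=x]=s(x)+\beta(x)h(x)\,,
\qquad s\in\cH,\qquad a\le\beta(x)\le b\,.
\]
Throughout, $a<b$. The feature marginal of $D(h)$ has a density $w_h$ with respect to $D_0$, which we call the \emph{exposure}. Fix $\kappa>1$. A positive function $w$ is \emph{admissible} if $\operatorname{ess\,sup}w\le\kappa\operatorname{ess\,inf}w$. We assume that every $w_h$ is admissible, and nothing else about the map $h\mapsto w_h$. Two functions of $\kappa$ will recur:
\[
r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,,
\qquad
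\varepsilon=\frac{\kappa-1}{\kappa+1}=\frac{2r}{1+r^2}\,.
\]
Any function with values in $[1-\varepsilon,1+\varepsilon]$ is admissible.

\paragraph{Repeated risk minimization.}
For admissible $w$ and $g\in\cH$, the weighted least-squares fit $\Pi_wg$ is the unique element of $\cF$ that satisfies the normal equations
\begin{equation}
\label{eq:normal}
\E\bigl[w\,(g-\Pi_wg)\,f\bigr]=0\qquad\text{for all }f\in\cF\,.
\end{equation}
Rescaling $w$ does not change $\Pi_w$, so we need not normalize exposures. Since $\Pi_w$ is an orthogonal projection in the $w$-weighted norm, $\|\Pi_wg\|\le\sqrt\kappa\,\|g\|$. Retraining with penalty $\delta\ge0$ is the update
\begin{equation}
\label{eq:update}
f_{t+1}=\argmin_{f\in\cF}\;\E_{D(f_t)}\bigl[(f(X)-Y)^2+\delta f(X)^2\bigr]
=\frac{T(f_t)}{1+\delta}\,,
\qquad
T(h)=\Pi_{w_h}(s+\beta h)\,.
\end{equation}

\begin{definition}
An instance is \emph{realizable} at penalty $\delta$ if some $f_\delta\in\cF$ satisfies $(1+\delta-\beta)f_\delta=s$.
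\end{definition}

Realizability says that the class contains the stable point of the unrestricted problem. It gives
\begin{equation}
\label{eq:residual}
T(h)-(1+\delta)h=\Pi_{w_h}\bigl((1+\delta-\beta)(f_\delta-h)\bigr)\,.
\end{equation}
Thus $f_\delta$ is performatively stable, that is, a fixed point of \eqref{eq:update}, for every exposure rule.

\section{Retraining can leave the stable signal}
\label{sec:example}

Our setting combines a restricted class, heterogeneous feedback, and feature shift. Any two of these are harmless. If $\cF=\cH$ or $\beta$ is constant, then $\Pi_w(\beta f)=\beta f$ for all $f\in\cF$. If $w$ is fixed, then $f\mapsto\Pi_w(\beta f)$ has norm at most $\|\beta\|_\infty$ in the $w$-weighted norm. In each case, retraining on a realizable instance has rate at most $\|\beta\|_\infty/(1+\delta)$. With all three, it behaves differently.

\begin{example}[Four videos]
Each video has one feature $x\in\{\pm1,\pm\frac14\}$, with $D_0(\pm1)=\frac1{19}$ and $D_0(\pm\frac14)=\frac{17}{38}$. The platform predicts watch time by a line $f(x)=y+zx$. The stable signal is $s(x)=1+x/4$. Only the two popular videos respond to their score: $\beta(\pm\frac14)=0.9$ and $\beta(\pm1)=0$. The two videos with the highest scores receive 90\% of the traffic. That is, $w_f(x)=1+\frac45\sign(z)\sign(x)$, where $\sign(0)=1$.
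\end{example}

\begin{proposition}[Divergence from a cold start]
\label{prop:example}
In the example, unregularized retraining from $f_0=0$ gives $f_1=s$. Every later round reverses the ranking of the four videos, and $\|f_t\|=\Omega(1.02^t)$.
\end{proposition}

\begin{proof}
Since $s\in\cF$, we have $\Pi_ws=s$ and $f_1=s$. If $z\ge0$, the normal equations give the coefficients of $\Pi_w(\beta f)$ as
\[
0.9\cdot17\begin{pmatrix}19&5\\5&49/16\end{pmatrix}^{-1}
\begin{pmatrix}1&1/5\\1/5&1/16\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}
=k\begin{pmatrix}11&1.6\\-6.4&1\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix},
\qquad k=\frac{51}{590}\,.
\]
The case $z<0$ is the mirror image. Hence
\[
y_{t+1}=1+k\bigl(11y_t+1.6|z_t|\bigr)\,,
\qquad
z_{t+1}=\tfrac14-\sign(z_t)\,k\bigl(6.4y_t-|z_t|\bigr)\,.
\]
Suppose $y_t\ge1$ and $0<|z_t|\le y_t$, as is true for $t=1$. Then $k(6.4y_t-|z_t|)\ge5.4k>\frac14$, so the slope changes sign. Also $y_{t+1}\ge1$ and $0<|z_{t+1}|\le\frac14+6.4ky_t\le y_{t+1}$, so the assumption persists. Finally,
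\[
8y_{t+1}+|z_{t+1}|\ge11.8k\,\bigl(8y_t+|z_t|\bigr)=1.02\,\bigl(8y_t+|z_t|\bigr)\,.\qedhere
\]
\end{proof}

The feedback raises the two middle videos above the line. Exposure makes the fit follow the favored half of the data, where this bump slopes downward. The new line therefore favors the other half, and by extrapolating it also gains height.

\section{The exact price of feature shift}
\label{sec:rate}

For $z>\max\{|a|,|b|\}$, consider the cross-ratio
\[
\Phi_{a,b}(z)=\frac{(z-a)(z+b)}{(z+a)(z-b)}=\frac{(z-ab/z)+(b-a)}{(z-ab/z)-(b-a)}\,.
\]
It decreases strictly from $\infty$ to $1$. Define $\rho=\rho(a,b,\kappa)$ by $\Phi_{a,b}(\rho)=r^{-4}$. Solving the quadratic gives
\begin{equation}
\label{eq:rho}
\rho=\frac{J(b-a)+\sqrt{J^2(b-a)^2+4ab}}{2}\,,
\qquad
J=\frac{1+r^4}{1-r^4}=\frac{\kappa^2+6\kappa+1}{4\sqrt\kappa\,(\kappa+1)}\,.
\end{equation}
For feedback in $[0,b]$, this is $\rho=Jb$. In the example, $J=17/15$ and $\rho=1.02$. We show that $\rho/(1+\delta)$ is the worst-case rate of retraining.

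\subsection{A penalty that works for every class}

Each exposure has its own norm in which the update is well behaved. We need one norm for all exposures. It turns out to weight each item by a function of its feedback strength.

\begin{proposition}[A common norm]
\label{prop:norm}
There is a norm $\|\cdot\|_*$ on $\cH$, with $\|f\|\le\|f\|_*\le(1+1/r)\|f\|$, such that for every admissible $w$ and every $f\in\cF$,
\[
\|\Pi_w(\beta f)\|_*\le\rho\,\|f\|_*\,.
\]
\end{proposition}

\begin{proof}
Let
\[
c(x)=\frac{\rho-\beta(x)}{\rho+\beta(x)}\,,
\qquad
\lambda=\sqrt{\frac{\rho-a}{\rho+a}\cdot\frac{\rho-b}{\rho+b}}\,,
\qquad
\tau=(\rho+\beta)\bigl(\sqrt c+\sqrt\lambda\bigr)^2\,.
\]
The definition of $\rho$ gives $r\le\sqrt{c/\lambda}\le1/r$. Since $\sqrt\kappa=(1+r)/(1-r)$, this is equivalent to
\begin{equation}
\label{eq:sector}
\kappa\bigl(\sqrt c-\sqrt\lambda\bigr)^2\le\bigl(\sqrt c+\sqrt\lambda\bigr)^2\,.
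\end{equation}
We can write
\[
\sqrt\tau=\sqrt{\rho-\beta}+\sqrt{\lambda(\rho+\beta)}
=\sqrt{\rho-\beta}\,\bigl(1+\sqrt{\lambda/c}\bigr)
=\sqrt{\lambda(\rho+\beta)}\,\bigl(1+\sqrt{c/\lambda}\bigr)\,.
\]
Put $\tau_0=2\rho\min\{1,\lambda\}$. The first expression is at least $\sqrt{\tau_0}$, and the other two show that $\sqrt\tau\le(1+1/r)\sqrt{\tau_0}$. So $\|f\|_*^2=\E[\tau f^2]/\tau_0$ defines a norm with the stated bounds.

Rescale $w$ so that $1\le w\le\kappa$. Let $g=\Pi_w(\beta f)/\rho$, $u=(f+g)/2$, and $v=(f-g)/2$. The residual of the fit is $\rho g-\beta f=(\rho+\beta)(cu-v)$. Because $\lambda$ is a constant, $\lambda u-v$ belongs to $\cF$, and \eqref{eq:normal} gives
\begin{equation}
\label{eq:multiplier}
\E\bigl[(\rho+\beta)\,w\,(cu-v)(\lambda u-v)\bigr]=0\,.
\end{equation}
Complete the square in two ways:
\begin{align*}
(cu-v)(\lambda u-v)
&=\bigl(\sqrt{c\lambda}\,u+v\bigr)^2-\bigl(\sqrt c+\sqrt\lambda\bigr)^2uv\\
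&=\bigl(\sqrt{c\lambda}\,u-v\bigr)^2-\bigl(\sqrt c-\sqrt\lambda\bigr)^2uv\,.
\end{align*}
Where $uv\le0$, use the first line and $w\ge1$. Where $uv>0$, use the second line, $w\le\kappa$, and \eqref{eq:sector}. In both cases,
\[
w\,(cu-v)(\lambda u-v)\ge-\bigl(\sqrt c+\sqrt\lambda\bigr)^2uv\,.
\]
With \eqref{eq:multiplier}, this yields $\E[\tau uv]\ge0$. Since $4uv=f^2-g^2$, we conclude that $\|g\|_*\le\|f\|_*$.
\end{proof}

\begin{theorem}[Sufficient penalty]
\label{thm:upper}
Suppose $1+\delta>\rho$. For every $g\in\cF$, the iterates \eqref{eq:update} satisfy
\[
\|f_t-g\|\le\Bigl(1+\frac1r\Bigr)
\left[\Bigl(\frac{\rho}{1+\delta}\Bigr)^t\|f_0-g\|
+\frac{\sqrt\kappa\,\|s-(1+\delta-\beta)g\|}{1+\delta-\rho}\right].
\]
In particular, on a realizable instance, $f_t\to f_\delta$ geometrically at rate $\rho/(1+\delta)$.
\end{theorem}

\begin{proof}
Let $\xi=s-(1+\delta-\beta)g$ and $w=w_{f_t}$. Then $(1+\delta)(f_{t+1}-g)=\Pi_w\bigl(\beta(f_t-g)\bigr)+\Pi_w\xi$. By Proposition~\ref{prop:norm},
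\[
(1+\delta)\|f_{t+1}-g\|_*\le\rho\|f_t-g\|_*+(1+1/r)\sqrt\kappa\,\|\xi\|\,.
\]
Iterate and compare the two norms. For the last statement, take $g=f_\delta$.
\end{proof}

The proof allows the exposure to depend on the whole history. The theorem also gives a stable signal principle without realizability. If $s\in\cF$, put $\bar\beta=(a+b)/2$ and take $g=s/(1+\delta-\bar\beta)$. Then
\[
\limsup_{t\to\infty}\bigl\|(1+\delta-\bar\beta)f_t-s\bigr\|
\le\Bigl(1+\frac1r\Bigr)\frac{\sqrt\kappa\,(b-a)}{2(1+\delta-\rho)}\,\|s\|\,,
\]
so a large enough penalty aligns the iterates with $s$ to any desired accuracy.

\subsection{Four items are the worst case}

\begin{theorem}[Necessary penalty]
\label{thm:four}
Let $\cX=\{\pm1,\pm r^2\}$, and let $\cF$ be the class of lines $f(x)=y+zx$. Set
\[
\beta(\pm1)=a,\qquad\beta(\pm r^2)=b,\qquad
D_0(x)\propto\frac1{\rho-\beta(x)},\qquad
w_f(x)=1+\varepsilon\sign(z)\sign(x)\,.
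\]
For $\delta\ge0$, let
\[
g_t(x)=\Bigl(\frac{\rho}{1+\delta}\Bigr)^t\bigl(1+(-1)^tmx\bigr)\,,
\qquad m=r\,\frac{\rho-a}{\rho+a}>0\,.
\]
\begin{enumerate}
\item If $s=(1+\delta-\beta)f_\delta$ for a constant function $f_\delta$, then $f_t=f_\delta+g_t$ is a retraining trajectory. Thus the rate in Theorem~\ref{thm:upper} is attained, and convergence fails whenever $1+\delta\le\rho$.
\item If $1+\delta<\rho$, then for every stable signal $s$ there is a nonempty open set of initializations from which $\|f_t\|\to\infty$ and the ranking reverses in every round.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $w_\pm(x)=1\pm\varepsilon\sign(x)$. We first show that
\begin{equation}
\label{eq:flip}
\Pi_{w_\pm}\bigl(\beta\cdot(1\pm mx)\bigr)=\rho\,(1\mp mx)\,.
\end{equation}
By symmetry, it suffices to treat $w_+$. With $c=(\rho-\beta)/(\rho+\beta)$, the proposed residual is
\[
\rho(1-mx)-\beta(1+mx)=(\rho-\beta)\Bigl(1-\frac{mx}{c(x)}\Bigr)\,.
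\]
The factor $\rho-\beta$ cancels against $D_0$. By the definition of $\rho$, we have $c(\pm r^2)=r^4c(\pm1)$. So $m|x|/c(x)$ equals $r$ at $x=\pm1$ and $1/r$ at $x=\pm r^2$. The normal equations for the test functions $1$ and $x$ become
\[
(1-\varepsilon r)+(1-\varepsilon/r)=0\,,
\qquad
(\varepsilon-r)+r^2(\varepsilon-1/r)=0\,.
\]
Both hold because $\varepsilon=2r/(1+r^2)$. This proves \eqref{eq:flip}. Adding a constant to a line does not change its slope, so the first statement follows.

For the second statement, let $q=\rho/(1+\delta)>1$. Write $f_t=Cg_t+e_t$, where $C>0$ is large and $\|e_0\|_*<1$. Suppose that $f_j$ has slope of sign $(-1)^j$ for all $j\le t$. By \eqref{eq:flip}, for these $j$ we have $e_{j+1}=\Pi_{w_{f_j}}(s+\beta e_j)/(1+\delta)$. Proposition~\ref{prop:norm} gives $\|e_{j+1}\|_*\le q\|e_j\|_*+K$ with $K=(1+1/r)\sqrt\kappa\,\|s\|$. Hence
\[
\|e_j\|_*\le q^j\Bigl(1+\frac K{q-1}\Bigr)\qquad\text{for all }j\le t+1\,.
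\]
The slope is a bounded linear functional on $\cF$, and the slope of $Cg_j$ is $(-1)^jCmq^j$. We can therefore choose $C$, independently of $t$ and $e_0$, so that this bound forces the slope of $e_j$ to be at most $Cmq^j/2$ in absolute value. By induction, the slope of $f_t$ has sign $(-1)^t$ and magnitude at least $Cmq^t/2$ for all $t$.
\end{proof}

The divergent trajectories stay away from slope zero. Smoothing the exposure rule at its jump does not affect them.

\paragraph{Small and large shifts.}
Mild feature shift is nearly free. As $\kappa\to1$, we have $J-1\sim(\log\kappa)^4/128$, and $\kappa=2$ gives $J<1.002$. Strong feature shift is expensive: $\rho\sim(b-a)\sqrt\kappa/4$ as $\kappa\to\infty$. Under a common-support assumption alone, any amount of heterogeneity defeats any given penalty.

\begin{remark}[Comparison with the classical bound]
\label{rem:classical}
Wielandt's inequality \citep[Section~7.4]{horn2013matrix} bounds the norm of $\Pi_w$ by $(\kappa+1)/(2\sqrt\kappa)$. Centering $\beta$ then gives the rate constant $\frac{|a+b|}2+\frac{\kappa+1}{2\sqrt\kappa}\cdot\frac{b-a}2$. This equals $\rho$ when $a=-b$ and is larger otherwise. In the next section, it would give $r^{-2}$ in place of the true threshold $r^{-4}$.
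\end{remark}

\section{Decoding is either easy or exponentially hard}
\label{sec:decoding}

A divergent trajectory may still reveal the stable signal. Indeed, the two-step decoder of \citet[Section~3.1]{hardt2026retraining} works whether or not retraining converges. We now consider all procedures of this kind at once.

\begin{definition}
A \emph{black-box learner} knows $D_0$, $\cF$, $\beta$, and the parameters $a,b,\delta,\kappa$. In each round it deploys any $h\in\cF$, chosen adaptively and possibly at random, and observes the retrained model $T(h)$ exactly. At the end, it outputs a function $\hat f\in\cH$.
\end{definition}

By \eqref{eq:update}, a black-box learner can simulate any schedule of penalties. It can also normalize, average, or extrapolate its models. Its prospects depend on the condition number
\[
\chi=\frac L\mu\in(1,\infty]\,,
\qquad
L=\max_{z\in[a,b]}|1+\delta-z|\,,
\qquad
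\mu=\min_{z\in[a,b]}|1+\delta-z|\,.
\]
The case $\delta=0$ concerns the stable point of the original squared loss.

\subsection{Damping succeeds below the threshold}

\begin{theorem}[Dimension-free recovery]
\label{thm:damping}
Suppose the instance is realizable at $\delta$ and $\chi<r^{-4}$. Let $\Delta=1-\chi r^4$ and $\eta=\sign(1+\delta-b)\,\Delta/L$. The damped iterates $h_{t+1}=h_t+\eta\bigl(T(h_t)-(1+\delta)h_t\bigr)$ satisfy
\[
\|h_t-f_\delta\|\le\Bigl(1+\frac1r\Bigr)\Bigl(1-\frac{\Delta^2}{4\chi}\Bigr)^t\|h_0-f_\delta\|\,.
\]
Consequently, $(1+\delta-\beta)h_t\to s$ at the same rate.
\end{theorem}

\begin{proof}
By \eqref{eq:residual}, $h_{t+1}-f_\delta=\Pi_{w_{h_t}}\bigl(\beta'(h_t-f_\delta)\bigr)$ with $\beta'=1-\eta(1+\delta-\beta)$. As $\chi$ is finite, $1+\delta-\beta$ has the sign of $\eta$ everywhere. So $\beta'$ takes values in $[a',b']=[1-\Delta,\,1-\Delta/\chi]$. Let $z=1-\Delta^2/(4\chi)$. Then $z>b'>a'>0$ and $z\ge3/4$, and
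\[
\Phi_{a',b'}(z)=\frac{z-a'}{z-b'}\cdot\frac{z+b'}{z+a'}
\le\frac{\chi}{1-\Delta/4}\cdot\frac1{1-4\Delta/7}
\le\frac{\chi}{1-\Delta}=r^{-4}\,.
\]
Hence $\rho(a',b',\kappa)\le z$. Apply Proposition~\ref{prop:norm} to $\beta'$.
\end{proof}

\subsection{Every black-box learner fails above the threshold}

\begin{theorem}[Exponential lower bound]
\label{thm:lower}
Suppose $\chi>r^{-4}$. There are constants $c>0$ and $d_0$, depending only on $a,b,\delta,\kappa$, such that the following holds for every $d\ge d_0$. There is a finite family of instances, all realizable at $\delta$, that share a domain of $O(d)$ points, a distribution $D_0$, a feedback function $\beta$, and a class $\cF$ of dimension $d$. On a uniformly random instance from this family, every black-box learner with at most $N$ deployments satisfies, for all $\zeta>0$,
\[
\Pr\Bigl\{|\langle\hat f,s\rangle|>\zeta\|\hat f\|\|s\|
\ \text{ or }\ 
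|\langle\hat f,f_\delta\rangle|>\zeta\|\hat f\|\|f_\delta\|\Bigr\}
\le2Ne^{-cd}+4e^{-\zeta^2d/4}\,.
\]
\end{theorem}

The idea comes from the four-item example, where exposure turns an error in the intercept into a slope. Beyond the threshold it can do so completely, so that the fit of an intercept error has intercept zero. We use many intercepts to hold a secret sign vector $u$, together with a few slopes shared by all intercepts. Exposure converts the error in the intercepts into a slope vector $v$ that does not depend on $u$. The work lies in making this cancellation exact for deployments of any shape and size, since the learner observes $T(h)$ with infinite precision.

\paragraph{Parameters.}
Since $\chi>r^{-4}$, we can choose $\beta_1,\beta_2\in[a,b]$, $q\in(0,r)$, and $\Lambda\ne0$ with
\[
1+\delta-\beta_1=\Lambda q^{-2}\,,\qquad1+\delta-\beta_2=\Lambda q^2\,.
\]
Put $\beta_0=\beta_1$. There are three types of items, each with a coefficient $\gamma_j=(1+\delta-\beta_j)/\Lambda$, a feature scale $m_j$, and a mass $p_j$:
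\[
\begin{array}{c|ccc}
j&\gamma_j&m_j&p_j\\\hline
0&q^{-2}&0&\theta q^2\\
1&q^{-2}&q^{-1}&q^2\\
2&q^2&q&q^{-2}
\end{array}
\]
Let $S=q+1/q$. Because $q<r$, we have $2/S<\varepsilon$. This is the only place where the threshold enters. It lets us fix $\theta\in(0,\frac14]$ so small that
\begin{equation}
\label{eq:theta}
\frac{2+4\theta}S+\frac{10\,\theta}{q(\gamma_1-\gamma_2)}\le\varepsilon\,.
\end{equation}
Define the averages
\[
\gamma'=\frac{\sum_jp_j\gamma_j}{\sum_jp_j}=\frac{2+\theta}{p_0+p_1+p_2}\,,
\qquad
\gamma''=\frac{\gamma_1+\gamma_2}2\,.
\]
We have $\gamma'<\gamma_0$. Also $|1-\gamma'|\le1$, since $p_1+p_2\ge2$. Fix $M$ so large that
\begin{equation}
\label{eq:M}
M\ge2+\frac1\theta\,,\qquad
p_0\bigl((\gamma_0-\gamma')M-\gamma_0\bigr)\ge\frac3\varepsilon\,.
\end{equation}
Finally, let $\ell=\lceil1/\theta\rceil$, $d_0=2\ell$, and $n=d-\ell\ge d/2$.

\paragraph{Instances.}
An item is a tuple $x=(i,k,j,\sigma)\in[n]\times[\ell]\times\{0,1,2\}\times\{\pm1\}$. Under $D_0$ the coordinates are independent, $j$ has probability proportional to $p_j$, and the others are uniform. We write $\E_i$ and $\E_k$ for uniform averages. Set $\beta(x)=\beta_j$. The class $\cF$ consists of the functions
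\[
h(x)=h'_i+\sigma m_jh''_k\,,\qquad h'\in\R^n,\quad h''\in\R^\ell\,,
\]
and has dimension $d$. There is one instance for each $u\in\{\pm1\}^n$, with
\[
f_\delta(x)=u_i\,,\qquad s(x)=\Lambda\gamma_ju_i\,.
\]
It is realizable by construction. It remains to specify its exposure rule.

\paragraph{The decoy.}
For each $h\in\cF$, choose $v\in[-1,1]^\ell$ with
\begin{equation}
\label{eq:v}
\E_k[v_kh''_k]=0\,,\qquad\E_k[v_k^2]=1-\theta\,.
\end{equation}
To do so, take the lexicographically largest vertex of the polytope $\{v\in[-1,1]^\ell:\sum_kv_kh''_k=0\}$. At least $\ell-1$ of its coordinates are $\pm1$, so its mean square is at least $1-\theta$. Then scale it down. Define $G_h\in\cF$ by
\[
G_h(x)=-\gamma'h'_i+\sigma m_j\bigl(v_k-\gamma''h''_k\bigr)\,.
\]
The function $G_h$ depends on $h$ but not on $u$. The next claim shows that exposure can force the fit to equal $G_h$, unless the moderate coordinates of $h'$ are already correlated with $u$. Let
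\[
I=\{i:|h'_i|\le M\}\,,\qquad Z(h,u)=\frac1n\sum_{i\in I}u_ih'_i\,.
\]

\begin{claim}[Exact concealment]
\label{claim:hide}
If $|Z(h,u)|\le\theta$, there is a function $w:\cX\to[1-\varepsilon,1+\varepsilon]$ such that
\[
\Pi_w\bigl((1+\delta-\beta)(f_\delta-h)\bigr)=\Lambda G_h\,.
\]
\end{claim}

\begin{proof}
After division by $\Lambda$, the proposed residual is $\gamma_j(u_i-h(x))-G_h(x)=P_j(i)+\sigma m_jQ_j(k)$, where
\[
P_j(i)=\gamma_ju_i-(\gamma_j-\gamma')h'_i\,,
\qquad
Q_j(k)=-v_k-(\gamma_j-\gamma'')h''_k\,.
\]
The definitions of $\gamma'$ and $\gamma''$, together with \eqref{eq:v}, give
\begin{equation}
\label{eq:sums}
\sum_{j=0}^2p_jP_j(i)=(2+\theta)u_i\,,\qquad
Q_1(k)+Q_2(k)=-2v_k\,,\qquad
\E_k[v_kQ_j(k)]=-(1-\theta)\,.
\end{equation}
We look for an exposure of the form
\[
w(x)=\begin{cases}1+\omega_i&\text{if }j=0,\\[2pt]
1+\sigma\,\varepsilon_j(i)\,v_k&\text{if }j\in\{1,2\}.\end{cases}
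\]
The class $\cF$ is spanned by the indicators of $i$ and by $\sigma m_j$ times the indicators of $k$. Test the residual against these functions and average over $\sigma$. Using \eqref{eq:sums} and $p_jm_j^2=1$ for $j\in\{1,2\}$, the normal equations become
\begin{align}
(2+\theta)u_i+p_0\omega_iP_0(i)-(1-\theta)\sum_{j=1}^2\frac{\varepsilon_j(i)}{m_j}&=0
&&\text{for every }i,\label{eq:intercepts}\\
v_k\biggl(-2+\E_i\sum_{j=1}^2\frac{\varepsilon_j(i)P_j(i)}{m_j}\biggr)&=0
&&\text{for every }k.\label{eq:slopes}
\end{align}

\emph{The intercept equations.}
Let $A=(2+\theta)/(1-\theta)$, so that $2\le A\le2+4\theta\le3$. For a scalar $\varphi$ to be chosen below, set
\[
\varepsilon_j(i)=\frac AS\,u_i\mathbf 1\{i\in I\}+(-1)^{j-1}\varphi\,m_j\sign(u_i-h'_i)\,,
\qquad
\omega_i=\begin{cases}0&\text{if }i\in I,\\[2pt]
-\dfrac{(2+\theta)u_i}{p_0P_0(i)}&\text{if }i\notin I.\end{cases}
\]
For $i\notin I$, we have $|P_0(i)|\ge(\gamma_0-\gamma')M-\gamma_0$. By \eqref{eq:M}, $\omega_i$ is well defined and $|\omega_i|\le\varepsilon$. Since $1/m_1+1/m_2=S$ and the terms with $\varphi$ cancel, $\sum_j\varepsilon_j(i)/m_j=Au_i\mathbf 1\{i\in I\}$. Thus \eqref{eq:intercepts} holds for every $\varphi$.

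\emph{The slope equations.}
As $\gamma_j=m_j^2$ for $j\in\{1,2\}$,
\[
\frac{P_1(i)}{m_1}+\frac{P_2(i)}{m_2}=S\bigl(u_i-(1-\gamma')h'_i\bigr)\,,
\qquad
P_1(i)-P_2(i)=(\gamma_1-\gamma_2)(u_i-h'_i)\,.
\]
Write $Z=Z(h,u)$, $\pi=1-|I|/n$, and $W=\E_i|u_i-h'_i|$. All the equations \eqref{eq:slopes} then follow from the single equation
\begin{equation}
\label{eq:phi}
A\bigl(1-\pi-(1-\gamma')Z\bigr)+\varphi\,(\gamma_1-\gamma_2)W=2\,.
\end{equation}
For $i\in I$ we have $|u_i-h'_i|\ge1-u_ih'_i$, and for $i\notin I$ we have $|u_i-h'_i|\ge M-1$. Therefore,
\[
W\ge1-Z+(M-2)\pi\ge\frac34+\frac\pi\theta\,.
\]
On the other hand,
\[
\bigl|2-A\bigl(1-\pi-(1-\gamma')Z\bigr)\bigr|\le4\theta+3\pi+3\theta\le10\,\theta W\,.
\]
So \eqref{eq:phi} has a solution with $|\varphi|\le10\theta/(\gamma_1-\gamma_2)$. By \eqref{eq:theta}, this solution satisfies $|\varepsilon_j(i)|\le\varepsilon$. Since $|v_k|\le1$, the function $w$ has the required range.
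\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In instance $u$, let $w_h$ be the function from Claim~\ref{claim:hide}, normalized to a density, if $|Z(h,u)|\le\theta$. Otherwise let $w_h=1$. Take $Y=s(X)+\beta(X)h(X)$. This defines a fixed, time-invariant distribution map. By \eqref{eq:residual},
\[
T(h)=T_0(h):=(1+\delta)h+\Lambda G_h\qquad\text{whenever }|Z(h,u)|\le\theta\,.
\]

Fix the learner's randomness and run it for at most $N$ rounds against $T_0$. Its deployments $h_1,h_2,\ldots$ and its output $\hat f_0$ do not depend on $u$. (Set $\hat f_0=0$ if it gives no output.) Now draw $u$ uniformly. Hoeffding's inequality gives
\[
\Pr\{|Z(h_t,u)|>\theta\}\le2\exp\Bigl(-\frac{n\theta^2}{2M^2}\Bigr)\le2e^{-cd}\,,
\qquad c=\frac{\theta^2}{4M^2}\,.
\]
Outside an event of probability $2Ne^{-cd}$, the maps $T$ and $T_0$ agree on all these deployments. By induction on the round, the run on instance $u$ then coincides with the run against $T_0$, and $\hat f=\hat f_0$.

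Write $s=\sum_iu_is_i$, where $s_i$ equals $1+\delta-\beta$ on items with first coordinate $i$ and vanishes elsewhere. The functions $s_i$ are orthogonal and do not depend on $u$. Each has squared norm $\|s\|^2/n$. Bessel's inequality gives $\sum_i\langle\hat f_0,s_i\rangle^2\le\|\hat f_0\|^2\|s\|^2/n$. By Hoeffding's inequality again,
\[
\Pr\bigl\{|\langle\hat f_0,s\rangle|>\zeta\|\hat f_0\|\|s\|\bigr\}\le2e^{-\zeta^2n/2}\le2e^{-\zeta^2d/4}\,.
\]
The same argument applies to $f_\delta$. Add the three failure probabilities and average over the learner's randomness.
\end{proof}

The lower bound does not need strong feedback. For $\delta=0$ and feedback in $[0,b]$, it applies as soon as $b>1-r^4$, which is about $8/\sqrt\kappa$ for large $\kappa$. In the hard instances, the class contains the stable point but not the stable signal. This is unavoidable, because $T(0)=s$ whenever $s\in\cF$.

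\begin{remark}[The exponent is linear in the dimension]
If $\chi$ is finite, $e^{O(d)}$ deployments suffice for any fixed relative accuracy. The map $f\mapsto\Pi_w((1+\delta-\beta)f)$ on $\cF$ is self-adjoint in the $w$-weighted inner product, with eigenvalues between $\mu$ and $L$ in absolute value. By \eqref{eq:residual},
\[
\frac\mu{\sqrt\kappa}\,\|h-f_\delta\|\le\|T(h)-(1+\delta)h\|\le L\sqrt\kappa\,\|h-f_\delta\|\,.
\]
Deploying $h=0$ gives a ball that contains $f_\delta$. Given such a ball of radius $R$, deploy an $R/(2\chi\kappa)$-net of it, which needs at most $(1+4\chi\kappa)^d$ points. The point that minimizes $\|T(h)-(1+\delta)h\|$ is within $R/2$ of $f_\delta$. Repeat.
\end{remark}

\section{Gradient steps keep the signal}
\label{sec:gradient}

The information that Theorem~\ref{thm:lower} hides is still in the data. It is lost when least squares multiplies the gradient by the inverse of a covariance matrix that the deployment controls. Deploying after each gradient step \citep{mendler2020stochastic} avoids this inversion. The standard contraction argument then applies, much as it does for constant feedback in \citet[Section~7.2]{hardt2026retraining}.

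Define the gradient $\nabla(h)\in\cF$ by
\[
\langle\nabla(h),f\rangle=\E_{D(h)}\bigl[\bigl((1+\delta)h(X)-Y\bigr)f(X)\bigr]
\qquad\text{for all }f\in\cF\,.
\]

\begin{proposition}[Gradient retraining]
\label{prop:gradient}
Suppose the instance is realizable at $\delta$ and $1+\delta>b$. The iterates $h_{t+1}=h_t-\nabla(h_t)/(L\kappa)$ satisfy
\[
\|h_t-f_\delta\|\le\Bigl(1-\frac1{\chi\kappa^2}\Bigr)^t\|h_0-f_\delta\|\,.
\]
\end{proposition}

\begin{proof}
Realizability gives $\langle\nabla(h),f\rangle=\E[w_h(1+\delta-\beta)(h-f_\delta)f]$. An admissible density takes values in $[1/\kappa,\kappa]$. Hence $\nabla(h)=H_h(h-f_\delta)$ for an operator $H_h$ on $\cF$ that is self-adjoint in the reference inner product and has spectrum in $[\mu/\kappa,L\kappa]$. Each step therefore shrinks the error by a factor of at most $1-\mu/(L\kappa^2)$.
\end{proof}

For realizable instances with feedback in $[0,b]$, we obtain three evenly spaced thresholds:
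\begin{center}
\begin{tabular}{ll}
Method&Converges at a dimension-free rate if\\\hline
Gradient steps&$1+\delta>b$\\
Best black-box learner&$1+\delta>\frac12(1+J)\,b$\\
Plain retraining&$1+\delta>Jb$
\end{tabular}
\end{center}
The first is the condition that \citet{hardt2026retraining} obtains for retraining over all functions. The other two are sharp by Theorems~\ref{thm:lower} and~\ref{thm:four}. Thus the best efficient use of retrained models removes exactly half of the increase from $b$ to $Jb$.

\section{Conclusion}

The stable signal principle extends to every linear model class, but it loses its independence from feature shift. When items respond differently to their scores and the model cannot fit them separately, the penalty must grow with the square root of the exposure ratio. With a smaller penalty, retraining can reach the right ranking and then reverse it forever. With a smaller one still, the retrained models can be independent of the stable signal for exponentially many rounds. A learner in that regime has to go back to the data, for instance by taking gradient steps.

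Our results concern squared loss at the population level, and they leave the boundary case $\chi=r^{-4}$ open. The exposure rules in Theorem~\ref{thm:lower} are discontinuous, as the model permits. We do not know whether the same threshold governs black-box learning when exposure is Lipschitz in the deployed model.

\end{document}
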